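# Sharp Limits of Out-of-Domain Generalization in Dynamical Systems Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model of a multistable system should say something about regimes that were never observed. Göring et al. (2024) showed that among all $C^1$ vector fields, a perfect fit on some basins of attraction is compatible with an unspecified positive error on the others. We determine for which model classes this happens and how large the error is. Every nonlinear class that contains the affine maps and is closed under sums and composition obeys a dichotomy. Either the training basins identify the system, or perfectly fitting models approximate every assignment of long-term statistics that keeps each unobserved region confined. In the second case, which includes deep ReLU networks, we compute the worst-case and minimax errors exactly. The first case includes tanh networks, but it is fragile. For every non-affine $C^2$ activation, $O(\log\log(1/\delta))$ extra units with bounded weights restore the failure while changing the training vector field by at most $\delta$. This order is optimal for polynomial activations, and optimal up to a square root for tanh.

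## 1 Introduction

Neural circuits, ecosystems and the climate can settle into several different long-term regimes, and measurements rarely visit all of them. Dynamical systems reconstruction (DSR) infers an evolution law from such measurements. Predicting the unvisited basins is then a problem of out-of-domain generalization (OODG).

**What is known about OODG in DSR.** Göring et al. (2024) introduced a statistical and a topological error for this problem. They call it *strictly learnable* if zero training error forces zero test error. Their Theorem 4.2 states that, under a non-transitivity assumption, the class of $C^1$ vector fields is not strictly learnable: infinitely many perfect fits have test error at least some $\varepsilon>0$. The proof inserts a spurious equilibrium with a bump function.

**Open issues.** This theorem leaves open whether $\varepsilon$ is large enough to matter, and whether a good algorithm could avoid the bad models. It also does not apply to neural networks as such. For tanh networks its conclusion is in fact false, by analytic continuation.

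**Related approaches.** Shumaylov et al. (2025) characterize identification from one trajectory for continuous and for analytic fields. Aguilar et al. (2026) give testing bounds for regression functions that nearly agree on a training window. Berner et al. (2023) obtain lower bounds for function recovery by hiding localized ReLU networks from the data; for tanh networks at finite precision, see Grohs & Trödler (2026). On the positive side, Norton et al. (2025) observe cross-basin generalization in reservoir computers, and Trede et al. (2026) study extrapolation across bifurcations.

We ask the following question: for a given model class, exactly how much about the unobserved dynamics is left undetermined, and how much precision is needed to remove the ambiguity?

## 2 Dynamical Systems Background

### 2.1 Flows and Basins

The state space $M\subset\mathbb R^n$ is compact, equals the closure of its interior, and has $\operatorname{vol}(\partial M)=0$. We take $n\ge2$; Remark A.3 treats $n=1$. A *field* is a locally Lipschitz map $g:\mathbb R^n\to\mathbb R^n$. It is *admissible* if its flow $\Phi_g$ maps $M$ into $M$ at positive times.

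The ground truth $f$ is admissible and multistable. Its basins are disjoint, relatively open in $M$, and cover $M$ up to a null set. They are split into two nonempty groups, with unions $M_{\rm train}$ and $M_{\rm test}$. Put
$$U=\operatorname{int}M\setminus\overline{M_{\rm train}}.$$
This nonempty open set agrees with $M_{\rm test}$ up to a null set. We call its connected components $U_1,U_2,\dots$ *cells*, and write $U(x)$ for the cell containing $x$.

### 2.2 Occupation Measures

Let $\mu^g_{x,T}=\frac1T\int_0^T\delta_{\Phi_g(t,x)}\,dt$. The sliced Wasserstein distance $\mathrm{SW}_1$ is the average, over unit vectors $\xi$, of the Wasserstein-1 distance between the projections of two measures onto $\xi$. It is a jointly convex metric, is at most $W_1$, and metrizes weak convergence on compact sets. Directly from the definition,
$$\mathrm{SW}_1(\mu,\delta_y)=c_n\int|z-y|\,d\mu(z),\qquad c_n=\mathbb E|\xi_1|=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}.\tag{1}$$

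## 3 A Framework for Sharp OODG Bounds

### 3.1 Errors

Fix a horizon $T>0$. A *forecast* $\hat g$ measurably assigns to each $x\in U$ a probability measure $\hat\mu_x$ on the convex hull of $M$, a limit set, and Lyapunov exponents. Every admissible field defines a forecast. A *learner* is any measurable, possibly randomized, rule that turns training data into a forecast.

We use the errors of Göring et al. If the true field is $g$, the statistical error is
$$\mathcal E_{\rm stat}(g,\hat g)=\int_U\mathrm{SW}_1(\mu^g_{x,T},\hat\mu_x)\,dx.$$
The topological error $\mathcal E_{\rm top}(g,\hat g)\in[0,1]$ is the fraction of $U$ on which the forecast fails at least one of three tests. These compare the limit sets, the signs of their exponents, and their largest exponents $\Lambda$. We need only that passing requires
$$|\hat\Lambda(x)-\Lambda^g(x)|\le\epsilon_0\,|\Lambda^g(x)|\tag{2}$$
for a fixed tolerance $\epsilon_0<1$. Here $\Lambda^g$ is finite and measurable. If the limit set is an equilibrium, it is the largest real part of an eigenvalue of the Jacobian.

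### 3.2 What the Training Domain Determines

**Lemma 3.1.** *An admissible $g$ has zero statistical error on $M_{\rm train}$ at every horizon if and only if $g=f$ on $M_{\rm train}$. In that case every cell is forward invariant under $g$.*

*Proof.* See Appx. A.1.

We will show that confinement to cells can be the only constraint on the statistics.

**Definition 3.2.** A *target* $\nu$ is a measurable family of probability measures $\nu_x$ on $\overline{U(x)}$, for $x\in U$. It is a *point target* if each $\nu_x$ is a Dirac measure.

A field $g$ *realizes $\nu$ within $\eta$* if there is a compact $Q\subset U$ with $\operatorname{vol}(U\setminus Q)<\eta$ whose forward orbits stay in $U$ and satisfy
$$\mathrm{SW}_1(\mu^g_{x,T},\nu_x)<\eta\qquad\text{for all }x\in Q\text{ and all }T\ge\eta.$$
It does so *at rate $\lambda$* if, in addition, each of these orbits converges to an equilibrium $y$ at which $g$ is differentiable and $\|Dg(y)+\lambda I\|\le\lambda/2$. In that case $\Lambda^g\in[-3\lambda/2,-\lambda/2]$ on $Q$.

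### 3.3 Hypothesis Classes

**Definition 3.3.** An *architecture* $\mathcal H$ is a family of locally Lipschitz maps between Euclidean spaces that contains all affine maps and some non-affine map, and is closed under sums and composition. It is *rigid* if every member that vanishes on a nonempty open set vanishes identically. Otherwise it is *flexible*.

A *$\sigma$-network with $s$ units* computes scalars $v_1,\dots,v_s$ in order. Each $v_j$ is either $\sigma(\ell_j)$ or $\ell_j$, where $\ell_j$ is affine in $(x,v_1,\dots,v_{j-1})$. The outputs are affine in $(x,v)$. Its *weights are at most $R$* if the coefficients of each of these scalar affine functions have absolute sum at most $R$.

For locally Lipschitz non-affine $\sigma$, the $\sigma$-networks of all sizes form an architecture. It is rigid if $\sigma$ is analytic (tanh, GELU, SiLU, polynomials). It is flexible if $\sigma$ is affine on some interval (ReLU, leaky ReLU, ELU). The classes $C^k$, $1\le k\le\infty$, are flexible too.

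For $f\in\mathcal H$, let $\mathcal H_0$ be the set of admissible fields in $\mathcal H$ that equal $f$ on $M_{\rm train}$. By Lemma 3.1, these are the models with zero training error.

## 4 Results

### 4.1 Exact Data: A Dichotomy

**Theorem 4.1.** *Let $\mathcal H$ be an architecture containing $f$.*

1. *If $\mathcal H$ is rigid, then $\mathcal H_0=\{f\}$.*
2. *If $\mathcal H$ is flexible, then for every target $\nu$ and every $\eta>0$, some $g\in\mathcal H_0$ realizes $\nu$ within $\eta$. For a point target, every sufficiently large rate can be prescribed.*

*In particular, the OODG problem is strictly learnable if and only if $\mathcal H$ is rigid.*

*Proof.* See Appx. A.2.

Part 1 is the familiar unique-continuation argument; the content is in Part 2. The set of targets cannot be enlarged, since $x\mapsto\mu^g_{x,T}$ is itself a target for every $g\in\mathcal H_0$.

### 4.2 Flexible Architectures: The Exact Errors

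Let $o_j$ and $r_j$ be the center and radius of the smallest closed ball containing $U_j$. Define
$$E^*=c_n\int_U\max_{y\in\overline{U(x)}}\int|z-y|\,d\mu^f_{x,T}(z)\,dx,\qquad E_\circ=c_n\sum_j r_j\operatorname{vol}(U_j).$$

**Theorem 4.2.** *Let $\mathcal H$ be a flexible architecture containing $f$, and let $\eta>0$.*

1. *Every $g\in\mathcal H_0$ has $\mathcal E_{\rm stat}(f,g)\le E^*$. Infinitely many $g\in\mathcal H_0$ satisfy both*
$$\mathcal E_{\rm stat}(f,g)\ge E^*-\eta\qquad\text{and}\qquad\mathcal E_{\rm top}(f,g)\ge1-\eta.$$
2. *There is a finitely supported distribution of true fields $g\in\mathcal H_0$ under which every learner, even one given all trajectories in $M_{\rm train}$, has*
$$\mathbb E\,\mathcal E_{\rm stat}(g,\hat g)\ge E_\circ-\eta\qquad\text{and}\qquad\mathbb E\,\mathcal E_{\rm top}(g,\hat g)\ge1-\eta.\tag{3}$$
*Conversely, the forecast $\hat\mu_x=\delta_{o_j}$ for $x\in U_j$ has $\mathcal E_{\rm stat}\le E_\circ$ for every $g\in\mathcal H_0$.*

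*Thus the minimax errors over $\mathcal H_0$ are exactly $E_\circ$ and $1$, and $E^*\ge E_\circ>0$.*

*Proof.* See Appx. A.3.

For $\mathcal H=C^1$, Part 1 gives Theorem 4.2 of Göring et al. with optimal constants and without the transitivity assumption. Part 2 shows that no initialization, optimizer or regularizer can guarantee more than a guess based only on the shapes of the cells.

### 4.3 Rigid Architectures: Why OODG Still Fails

Rigidity helps only if very small differences on the training domain can be detected.

**Theorem 4.3.** *Let $f$ be $C^1$ and let $\sigma\in C^2(\mathbb R)$ be non-affine. For every target $\nu$ and $\eta>0$ there is $C$ with the following property. For each $0<\delta<1/e$ there is a $\sigma$-network $u$, with weights at most $C$ and at most*
$$C+C_\sigma\log\log(1/\delta)$$
*units, such that $f+u$ realizes $\nu$ within $\eta$ and $|u|+\|Du\|\le\delta$ on the $1/C$-neighborhood of $M\setminus U$.*

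*Here $C_\sigma$ depends only on $\sigma$. For a point target, every sufficiently large rate can be prescribed, with $C$ depending on the rate.*

*Proof.* See Appx. A.4.

Now let a learner adaptively choose $N$ pairs $(x_i,t_i)\in M_{\rm train}\times[0,\tau]$, with $\tau$ fixed. It observes $\Phi_g(t_i,x_i)$ plus independent isotropic Gaussian noise of fixed positive variance.

**Corollary 4.4.** *Suppose in addition that $\partial M$ is a $C^1$ hypersurface which $f$ crosses strictly inwards. For every $\eta>0$ there is $C$ such that, for every $N\ge3$, all such learners satisfy (3) under some finitely supported distribution of admissible fields $g=f+u$. Each $u$ is a $\sigma$-network with weights at most $C$ and at most $C+C_\sigma\log\log N$ units.*

*Proof.* See Appx. A.4.

Beating the geometric guess by a fixed margin therefore takes a sample size doubly exponential in the number of spare units. The next result is a converse to Theorem 4.3.

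**Theorem 4.5.** *There is $C$, depending only on $M$ and $M_{\rm train}$, such that every $\sigma$-network $u$ with $s\ge1$ units satisfies*
$$\sup_M|u|\le e^{K}\sup_{M_{\rm train}}|u|.$$
*Here $K=Cd^{\,s}$ if $\sigma$ is a polynomial of degree $d\ge2$, and $K=2^{Cs^2}R^s$ if $\sigma=\tanh$ and the weights are at most $R\ge1$.*

*Proof.* See Appx. A.5.

Let $L$ be a Lipschitz constant of $f$ on $M$. If $f+u$ is admissible and $|u|\le\delta$ on $M_{\rm train}$, Gronwall's inequality gives
$$\mathcal E_{\rm stat}(f,f+u)\le\operatorname{vol}(U)\,Te^{LT}e^K\delta.$$
As $\delta\to0$, an error of fixed size thus requires $s\ge\log_d\log(1/\delta)-O(1)$ for polynomial activations. For tanh with bounded weights it requires $s=\Omega\big(\sqrt{\log\log(1/\delta)}\big)$.

## 5 Discussion

Every architecture is a universal approximator (Lemma A.4), so universality does not decide strict learnability. Unique continuation does. Without it, the training basins reveal only the confinement of orbits to cells. With it, identification holds in principle, but for polynomial networks and bounded-weight tanh networks the required precision is doubly exponential in a power of the size. For tanh we locate that power between $1$ and $2$ and do not determine it.

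These results concern vector fields on the observed state space, and classes with spare depth. They do not exclude success on particular systems, such as that observed by Norton et al. They show that a guarantee of such success needs an assumption beyond smoothness or membership in a deep architecture.

## A Proofs

### A.1 Proof of Lemma 3.1

The integrand of the error is continuous in $x$, and $M_{\rm train}\cap\operatorname{int}M$ is dense in $M_{\rm train}$. Zero error therefore means $\mu^g_{x,T}=\mu^f_{x,T}$ for all $x\in M_{\rm train}$ and all $T$. The barycenter of $\mu^g_{x,T}$ is $x+Tg(x)/2+o(T)$ as $T\to0$, so $g(x)=f(x)$. The converse follows from forward invariance of $M_{\rm train}$ and uniqueness of solutions.

Time-$t$ maps are open, so $\operatorname{int}M$ is forward invariant under $g$. Suppose a $g$-orbit from $U$ first meets $\overline{M_{\rm train}}$ at a point $z$, necessarily in $\operatorname{int}M$. Choose $z_k\to z$ in $M_{\rm train}$. For small $t>0$ and large $k$, the point $\Phi_f(-t,z_k)$ lies in $M$ and has the same limit set as $z_k$. Hence it lies in $M_{\rm train}$.

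A short backward $f$-orbit of $z$ therefore lies in $\overline{M_{\rm train}}$, where $f=g$. It is then also the backward $g$-orbit of $z$, which contradicts the choice of $z$. So orbits stay in $U$, and by connectedness in their cells. ∎

### A.2 Proof of Theorem 4.1

The proof has two parts. Lemmas A.1 and A.2 construct a smooth field that realizes the target robustly. Lemmas A.4 and A.5 allow us to insert it into $f$ without leaving $\mathcal H$.

The first lemma is an elementary case of the disc theorem (Palais, 1960). Prescribing orbit statistics by moving finitely many points goes back to Oxtoby & Ulam (1941).

**Lemma A.1.** *Let $V\subset\mathbb R^n$ be open and connected, with $n\ge2$. Let $(B_i)_{i\le k}$ and $(B_i')_{i\le k}$ each be a family of disjoint closed balls in $V$. Some smooth diffeomorphism, equal to the identity outside a compact subset of $V$, maps each $B_i$ onto $B_i'$ by a dilation and a translation.*

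*Proof.* Radial diffeomorphisms supported in slightly larger balls shrink either family, by dilations, to any small common radius $r$. Since $n\ge2$, the set of $k$-tuples of distinct points of $V$ is open and connected. Join the two tuples of centers by a smooth path $(p_i(t))$ in this set.

For small $r$, the closed balls of radius $2r$ about the $p_i(t)$ are disjoint and lie in $V$. Let $\beta$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. The time-one map of $\sum_i\beta((x-p_i(t))/r)\,\dot p_i(t)$ translates one shrunken family onto the other. Compose the first shrinking map, this map, and the inverse of the second shrinking map. ∎

**Lemma A.2.** *Given a target $\nu$ and $\eta>0$, there are a smooth compactly supported field $h$, a compact $Z\subset U$ and $\varepsilon>0$ such that every field $g$ with $\sup_Z|g-h|\le\varepsilon$ realizes $\nu$ within $\eta$, with a common set $Q$.*

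*For a point target and every sufficiently large $\lambda$, one can also arrange the following. Each $g$-orbit from $Q$ enters one of finitely many disjoint closed balls $D_i\subset Z$. The field $f$ is differentiable at their centers $y_i$, and $h(x)=-\lambda(x-y_i)$ on $D_i$.*

*Proof.* Put $\kappa=\eta/10$.

*Step 1: discretization.* By Lusin's theorem, $\nu$ is continuous on a compact $Q^0\subset U$ with $\operatorname{vol}(U\setminus Q^0)<\eta/2$. By Vitali's theorem, finitely many disjoint closed balls $Q_i\subset U$, each meeting $Q^0$, cover $Q^0$ up to volume less than $\eta/2$. Take their diameters below $\kappa$, and so small that $\nu$ oscillates by less than $\kappa$ on each $Q_i\cap Q^0$. Set $Q=Q^0\cap\bigcup_iQ_i$, and let $U^i$ be the cell containing $Q_i$.

The open set $U^i\setminus\bigcup_jQ_j$ comes within $\kappa$ of every point of $\overline{U^i}$. Hence there are finitely supported probability measures $\nu^i=\sum_lp_{il}\delta_{y_{il}}$, with atoms in this open set, such that
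$$\mathrm{SW}_1(\nu_x,\nu^i)<3\kappa\qquad(x\in Q\cap Q_i).\tag{4}$$
After a small perturbation, all the $y_{il}$ are distinct and, by Rademacher's theorem, are points of differentiability of $f$. For a point target we take $\nu^i=\delta_{y_i}$.

*Step 2: a smooth model.* Choose pairwise disjoint balls $W_i\subset U^i$. In each, place a smooth compactly supported field with a compact trapping set $N_i$ and an attractor $\Gamma_i$:

- For a point target, use $\dot x=a_i-x$ on a ball $N_i$ with center $a_i$, and let $\Gamma_i=\{a_i\}$.
- Otherwise use $\dot r=r_0-r$, $\dot\vartheta=1$, $\dot x'=-x'$ in cylindrical coordinates on a small tube $N_i=\{(r-r_0)^2+|x'|^2\le r_0^2/4\}$, and let $\Gamma_i$ be its core circle.

Apply Lemma A.1 in each of the finitely many cells involved. Send a small ball in $\operatorname{int}N_i\setminus\Gamma_i$ onto $Q_i$. Send small balls centered at distinct points of $\Gamma_i$ onto small balls centered at the $y_{il}$. Transport the sum of the fields by this diffeomorphism, and keep the notation.

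Now $Q_i\subset N_i\subset U^i$ and $y_{il}\in\Gamma_i$. The $N_i$ are disjoint, and each flows into its own interior. Each carries a unique invariant probability measure $m_i$, whose support is $\Gamma_i$.

For a point target, $m_i=\nu^i$, and the field equals $y_i-x$ on a ball $D_i\subset N_i$ about $y_i$. Otherwise, divide the field by $\rho=1+A\sum_{i,l}p_{il}b_{il}$. Here $b_{il}\ge0$ is a smooth bump supported in $N_i$ near $y_{il}$, with $\int b_{il}\,dm_i=1$. This keeps the orbits and replaces $m_i$ by $\rho\,m_i/(1+A)$. For narrow bumps and large $A$, the new measure is within $\kappa$ of $\nu^i$.

Every weak limit of occupation measures in $N_i$ with horizons tending to infinity is invariant. By uniqueness, there is thus $S>0$ such that the resulting field $h$ satisfies
$$\mathrm{SW}_1(\mu^h_{x,S},\nu^i)<2\kappa\qquad(x\in N_i).$$
For a point target we also require $\Phi_h(S,N_i)\subset\operatorname{int}D_i$. These properties persist when $(h,S)$ is replaced by $(\lambda h,S/\lambda)$. Make this replacement with any $\lambda$ large enough that the new $S$ satisfies $S\operatorname{diam}M\le\kappa\eta$.

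*Step 3: robustness.* Let $Z\subset U$ be a compact neighborhood of $\bigcup_iN_i$. Suppose $|g-h|\le\varepsilon$ on $Z$. For small $\varepsilon$, Gronwall's inequality keeps the $g$-orbit and the $h$-orbit of each $x\in N_i$ within $\varepsilon Se^{S\operatorname{Lip}(h)}$ of each other on $[0,S]$, and inside $Z$. Decreasing $\varepsilon$, we obtain
$$\Phi_g(S,N_i)\subset N_i,\qquad\mathrm{SW}_1(\mu^g_{x,S},\nu^i)<3\kappa\quad(x\in N_i).$$
For a point target we also obtain $\Phi_g(S,N_i)\subset D_i$.

For $x\in N_i$ and $T\ge\eta$, the measure $\mu^g_{x,T}$ is a convex combination of measures $\mu^g_{x',S}$ with $x'\in N_i$, and of a remainder on $Z$ with weight at most $S/T$. Its distance from $\nu^i$ is therefore at most $4\kappa$. Together with (4), this gives a total below $7\kappa<\eta$. ∎

We use the following theorem (Pinkus, 1999, Theorems 3.1 and 4.1). If $\sigma\in C^k(\mathbb R)$, $k\in\{0,1\}$, is not a polynomial, then linear combinations of the functions $\sigma(w\cdot x+b)$ approximate every $C^k$ function in the $C^k$ norm on compact sets. The extension to polynomial activations through depth is known as well (cf. Kidger & Lyons, 2020).

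**Lemma A.4.** *Every architecture approximates continuous maps uniformly on compact sets. For non-affine $\sigma\in C^1$, the $\sigma$-networks approximate $C^1$ maps in the $C^1$ norm on compact sets.*

*Proof.* Restricting a suitable coordinate of a non-affine member to a line gives a non-affine $\sigma:\mathbb R\to\mathbb R$ in the architecture. If $\sigma$ is not a polynomial, apply the cited theorem. Otherwise, finite differences of $\sigma$ give a quadratic. Hence the architecture contains $t^2$, products, and all polynomials, which are dense in both norms. ∎

If $\mathcal H$ is flexible, take a nonzero scalar member that vanishes on a ball. Restrict it to a line through the center of the ball and a point where it is nonzero, and rescale. This gives $\psi\in\mathcal H$ and $b\in\mathbb R$ with
$$\psi=0\text{ on }[-1,1],\qquad\psi(b)=1.$$
Since $\psi$ is locally Lipschitz and nonconstant, $\psi'(c)$ exists and is nonzero for some $c$.

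**Lemma A.5.** *Let $\mathcal H$ be flexible and let $X\subset\mathbb R^n$ be a closed ball.*

1. *For disjoint compact $Y_0,Y_1\subset X$, there is $\chi\in\mathcal H$ equal to $0$ on $Y_0$ and to $1$ on $Y_1$, with $|\chi|\le B$ on $X$. The constant $B$ depends only on $\psi$.*
2. *Every continuous $v:X\to\mathbb R^n$ is a uniform limit of members of $\mathcal H$ that vanish wherever $v$ does.*

*Proof.* Take a continuous $\beta:X\to[0,1]$ equal to $0$ on $Y_0$ and to $1$ on $Y_1$. By Lemma A.4, choose $p\in\mathcal H$ with $|p-b\beta|\le1$ on $X$, and so close to $b\beta$ that $|b(1-\psi\circ p)|\le1$ on $Y_1$. Then
$$\chi=1-\psi\big(b(1-\psi\circ p)\big)$$
has the required values. The bound $B$ follows from $|p|\le|b|+1$.

For Part 2, split $v$ into the positive and negative parts of its coordinates. It then suffices to treat a scalar $v\ge0$. Given $\epsilon>0$, let $\chi_j$ equal $0$ on $\{v\le(j-1)\epsilon\}$ and $1$ on $\{v\ge j\epsilon\}$, for $1\le j\le\lceil\max v/\epsilon\rceil$. The function $\epsilon\sum_j\chi_j$ vanishes on $\{v=0\}$. At each point at most one summand has an unprescribed value, so this function is within $(B+1)\epsilon$ of $v$. ∎

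**Proof of Theorem 4.1.** If $\mathcal H$ is rigid and $g\in\mathcal H_0$, then $g-f\in\mathcal H$ vanishes on an open set. Hence $g=f$.

Let $\mathcal H$ be flexible, and take $h,Z,\varepsilon$ from Lemma A.2. Let $X$ be a closed ball with $M\subset\operatorname{int}X$, and let $Z'\subset U$ be a compact neighborhood of $Z$. Put $Z_0=X\setminus\operatorname{int}Z'$. A field equal to $f$ on $Z_0$ agrees with $f$ near $\partial M$, so it is admissible. It also agrees with $f$ on $M_{\rm train}$.

Choose a continuous $\beta$ equal to $0$ on $Z_0$ and to $1$ on $Z$. Lemma A.5, applied to $\beta(h-f)$, gives $u\in\mathcal H$ that vanishes on $Z_0$ and has $|f+u-h|\le\varepsilon$ on $Z$. Then $f+u\in\mathcal H_0$ realizes the target.

To prescribe the rate, we first match $h$ to first order at the points $y_i$. Let $\chi_i\in\mathcal H$ equal $1$ on $D_i$ and $0$ on $Z_0\cup\bigcup_{j\ne i}D_j$. With $a=1/\operatorname{diam}X$, define $\zeta_i\in\mathcal H$ by its coordinates
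$$\zeta_{ik}(x)=\frac{\psi\big(c\chi_i(x)+a(x-y_i)_k\big)-\psi\big(c\chi_i(x)\big)}{a\,\psi'(c)}.$$
It vanishes at each point of $X$ where $\chi_i=0$, and $\zeta_i(x)=x-y_i+o(|x-y_i|)$ near $y_i$. Hence
$$u_0=-\sum_i\big[\chi_i\,f(y_i)+(\lambda I+Df(y_i))\,\zeta_i\big]$$
vanishes on $Z_0$, and $f+u_0-h=o(|x-y_i|)$ near each $y_i$.

Choose $0<r\le\varepsilon/\lambda$ such that $\bar B(y_i,2r)\subset D_i$ and $|f+u_0-h|\le\lambda|x-y_i|/8$ on these balls. Now let $\beta:X\to[0,1]$ be continuous, equal to $0$ on $Z_0\cup\bigcup_i\bar B(y_i,r)$ and to $1$ on $Z\setminus\bigcup_iB(y_i,2r)$. By Lemma A.5, there is $u_1\in\mathcal H$ within $\lambda r/4$ of $v=\beta(h-f-u_0)$ and vanishing wherever $v$ does.

Put $g=f+u_0+u_1\in\mathcal H_0$. On $Z$,
$$|g-h|\le(1-\beta)|f+u_0-h|+|u_1-v|\le\lambda r/2\le\varepsilon.$$
Since $u_1=0$ on $\bar B(y_i,r)$, it follows that $|g-h|\le\lambda|x-y_i|/2$ throughout $D_i$. Thus $\frac d{dt}|x-y_i|^2\le-\lambda|x-y_i|^2$ on $D_i$, and every orbit from $Q$ converges to some $y_i$. Moreover $Dg(y_i)=-\lambda I$.

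Finally, if $\eta<\operatorname{vol}(U)/2$ and $\lambda$ is large, the model $g$ fails test (2) against the truth $f$ on a set of positive volume. So the problem is not strictly learnable. ∎

**Remark A.3.** The assumption $n\ge2$ enters only through Lemmas A.1 and A.2. For $n=1$, Lemma A.2 still holds for point targets that are constant on each cell. Take $h=-\lambda(x-y_i)$ on large compact subintervals of finitely many cells, with $y_i$ an interior point of differentiability of $f$ near the target point, and apply Step 3. These targets suffice for the learnability criterion, Theorem 4.2(2), Corollary 4.4, and the lower bounds of Theorem 4.2(1) with $E_\circ$ in place of $E^*$.

### A.3 Proof of Theorem 4.2

It suffices to prove the lower bounds with losses $O(\eta)$, where the constants depend only on $M$ and $U$. We may assume $\eta\le T$. If an admissible $g$ realizes $\nu$ within $\eta$, then
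$$\int_U\mathrm{SW}_1(\mu^g_{x,T},\nu_x)\,dx\le\eta\,(\operatorname{vol}U+\operatorname{diam}M).\tag{5}$$

**Proof of (1).** For $g\in\mathcal H_0$, the measure $\mu^g_{x,T}$ is supported in $U(x)$. Convexity and (1) give the upper bound $E^*$.

Choose $y(x)$ attaining the maximum in $E^*$ up to $\eta$. This can be done measurably, by taking the first suitable point of a dense sequence in each cell. Realize $\delta_{y(x)}$ within $\eta$ at rate $\lambda$. By (5), $\mathcal E_{\rm stat}(f,g)\ge E^*-O(\eta)$.

If $x\in Q$ passes test (2), then $|\Lambda^f(x)|\ge\lambda/4$. The volume of such points tends to zero as $\lambda\to\infty$. Hence $\mathcal E_{\rm top}(f,g)\ge1-O(\eta)$ for all large $\lambda$. The resulting fields have unbounded Lipschitz constants on $M$, so infinitely many are distinct.

**Proof of (2).** The upper bound follows from (1) and Lemma 3.1.

The center $o_j$ lies in the convex hull of the points of $\overline{U_j}$ at distance $r_j$ from it. Otherwise a separating hyperplane would let us move the center and shrink the ball. So there is a finitely supported random point $Y_j\in\overline{U_j}$ with $|Y_j-o_j|=r_j$ and $\mathbb EY_j=o_j$. For every $z\in\mathbb R^n$,
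$$\mathbb E|Y_j-z|\ge r_j^{-1}\,\mathbb E\langle Y_j-z,\,Y_j-o_j\rangle=r_j.\tag{6}$$

Choose $J$ such that the cells with $j>J$ have total volume below $\eta$. Take the target $\delta_{Y_j}$ on $U_j$ for $j\le J$, with independent $Y_j$, and a fixed Dirac measure on each remaining cell. Only finitely many targets occur.

Choose $m\ge1/\eta$ rates $\lambda_1<\dots<\lambda_m$, large enough for all these targets, such that the intervals
$$I_k=[(1-\epsilon_0)\lambda_k/2,\ 3\lambda_k]$$
are disjoint. Draw $k$ uniformly and independently. Let $g\in\mathcal H_0$ realize the random target within $\eta$ at rate $\lambda_k$.

All these fields produce the same data, so the forecast is independent of $(Y,k)$. By (1), (5) and (6),
$$\mathbb E\,\mathcal E_{\rm stat}(g,\hat g)\ge c_n\sum_{j\le J}r_j\operatorname{vol}(U_j)-O(\eta)\ge E_\circ-O(\eta).$$
Outside a set of volume $\eta$, passing test (2) at $x$ requires $|\hat\Lambda(x)|\in I_k$. For each $x$ this has probability at most $1/m$. Therefore
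$$\mathbb E\,\mathcal E_{\rm top}(g,\hat g)\ge1-1/m-\eta/\operatorname{vol}(U).$$
Applying (3) to the learner that always outputs $f$ gives $E^*\ge E_\circ$. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.4

We sharpen a rough indicator function by iterating a map with two superattracting fixed points. This is the amplification device of Moore & Shannon (1956).

Consider the linear map $q\mapsto(q(0),q'(0),q(1),q'(1))$ on scalar $\sigma$-networks. By Lemma A.4 its image is dense in $\mathbb R^4$, so it is onto. Fix a network $q$, depending only on $\sigma$, with
$$q(0)=q'(0)=q'(1)=0,\qquad q(1)=1.$$
Let $A\ge1$ bound $|q''|$ on $[-1,2]$. For $\iota\in\{0,1\}$ and $|t-\iota|\le1/(2A)$, Taylor's theorem gives $|q(t)-\iota|\le A|t-\iota|^2$ and $|q'(t)|\le A|t-\iota|$. By induction and the chain rule,
$$|q^{\circ k}(t)-\iota|\le2^{-2^k},\qquad|(q^{\circ k})'(t)|\le\prod_{j<k}2^{-2^j}=2\cdot2^{-2^k}.\tag{7}$$

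Take $h,Z,\varepsilon$ from Lemma A.2. Let $Z_0$ be a compact neighborhood of $M\setminus U$ disjoint from $Z$. By Lemma A.4, fix a network $\chi$ within $1/(2A)$ of $0$ on $Z_0$ and of $1$ on $Z$. Also fix a network $G(t,x)$ that approximates $t\,(h-f)(x)$ so well that
$$\|G(1,\cdot)-G(0,\cdot)-(h-f)\|_{C^1(Z)}\le\varepsilon/2.$$
Define
$$u_k(x)=G\big(q^{\circ k}(\chi(x)),x\big)-G(0,x).$$
Since $G$ is $C^2$, (7) gives a constant $C'$ with
$$\|u_k\|_{C^1(Z_0)}\le C'2^{-2^k},\qquad\|f+u_k-h\|_{C^1(Z)}\le\varepsilon/2+C'2^{-2^k}.$$
For $k=\log_2\log(1/\delta)+O(1)$, these are at most $\delta$ and $\varepsilon$ respectively. Store the outputs of $\chi$ and of each copy of $q$ in linear units. Then $u_k$ has $O(1)+O_\sigma(k)$ units, and its weights are bounded independently of $k$.

To prescribe the rate, first decrease $\varepsilon$ below $\lambda/2$ and below $\lambda$ times the radius of each $D_i$. Then $g=f+u_k$ points strictly inwards on $\partial D_i$, so it has an equilibrium in $D_i$. Since $\|Dg+\lambda I\|\le\lambda/2$ on this convex set, all orbits in $D_i$ converge to that equilibrium. This proves Theorem 4.3. ∎

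For Corollary 4.4, use the random target and rate of Appx. A.3, and realize each of the finitely many possibilities by Theorem 4.3. For small $\delta$, each $g=f+u$ points inwards on $\partial M$ and is admissible. Again for small $\delta$, Gronwall's inequality gives
$$|\Phi_g(t,x)-\Phi_f(t,x)|\le\delta\tau e^{L\tau}\qquad(x\in M_{\rm train},\ 0\le t\le\tau),$$
because this bound keeps the orbit in the neighborhood where $|u|\le\delta$.

By the chain rule for relative entropy, the laws of the learner's entire record under $g$ and under $f$ have relative entropy $O(N\delta^2)$. Take $\delta=c/\sqrt N$ with $c$ small. By Pinsker's inequality, their total variation distance is then at most $\eta$.

Both errors are bounded, so generating the data from $f$ instead of $g$ changes their expectations by $O(\eta)$. After this replacement the forecast is independent of $(Y,k)$, and the lower bounds of Appx. A.3 apply unchanged. Finally, $\log\log(1/\delta)\le\log\log N+O(1)$. ∎

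### A.5 Proof of Theorem 4.5

We bound how often a network takes a given value in a complex strip, and convert this into a growth bound. The conversion uses the classical length–area method (Hayman, 1994; see also Roytwarf & Yomdin, 1997). The use of Pfaffian bounds for sigmoidal networks is due to Karpinski & Macintyre (1997).

**Lemma A.6.** *Let $\varphi$ be holomorphic on $|\operatorname{Im}z|<w$ and take almost every value at most $p$ times there. Then for every real $l\ge0$,*
$$|\varphi(l)|\le e^{32\pi pl/w}\max_{[0,w]}|\varphi|.$$

*Proof.* Put $m=\max_{[0,w]}|\varphi|$ and $m'=|\varphi(l)|$. We may assume $m'>m$, so that $m>0$ and $l>w$. Let $\mathcal R=(0,l+w)\times(-w,w)$. We claim that for $m<\rho<m'$, the level set $\Sigma_\rho=\{z\in\mathcal R:|\varphi(z)|=\rho\}$ has length at least $w/2$.

If $\Sigma_\rho$ meets every circle $|z-l|=t$ with $w/2<t<w$, the claim holds because $|z-l|$ is 1-Lipschitz. Otherwise one of these circles misses $\Sigma_\rho$. By the maximum principle and connectedness, $|\varphi|>\rho$ on that circle.

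For $0<y<w/2$, follow the path that runs vertically from $w/2-y$ to $w/2-y+iy$, and then horizontally to that circle. It starts where $|\varphi|\le m$, so it meets $\Sigma_\rho$. The 1-Lipschitz function $\max\{w/2-\operatorname{Re}z,\,|\operatorname{Im}z|\}$ equals $y$ along this path. Its image of $\Sigma_\rho$ therefore contains $(0,w/2)$, which proves the claim.

Let $\Delta=\log(m'/m)$ and $\Omega=\{z\in\mathcal R:m<|\varphi|<m'\}$. The coarea formula for $\log|\varphi|$ and the area formula for $\varphi$ give
$$\int_\Omega|\varphi'/\varphi|\ge\frac{w\Delta}2,\qquad\int_\Omega|\varphi'/\varphi|^2\le p\int_{m<|\zeta|<m'}|\zeta|^{-2}=2\pi p\Delta.$$
The area of $\mathcal R$ is at most $4wl$. Cauchy–Schwarz yields $w^2\Delta^2/4\le8\pi wlp\Delta$, that is, $\Delta\le32\pi pl/w$. ∎

A *Pfaffian chain* on $\mathbb R^2$, of length $r$ and degree $D$, is a list of real-analytic functions $F_1,\dots,F_r$ with the following property. Each first partial derivative of $F_j$ is a polynomial of degree at most $D$ in the coordinates and $F_1,\dots,F_j$.

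We use Khovanskii's theorem (Khovanskii, 1991; see Gabrielov & Vorobjov, 2004) in the following form. Two polynomials of degree at most $4$ in the coordinates and the chain have at most
$$16\cdot2^{r(r-1)/2}(2D+7)^r\tag{8}$$
nondegenerate common zeros in $\mathbb R^2$.

**Proof of Theorem 4.5.** Our estimates do not involve the output weights. By taking inner products with unit vectors, we may therefore assume that $u$ is scalar.

Fix a ball $\bar B(x_0,a)\subset M_{\rm train}$ with $a\le1/2$. Write a given $x\in M$ as $x_0+l\mathbf e$, with $|\mathbf e|=1$ and $0\le l\le\operatorname{diam}M$. Put $\varphi(z)=u(x_0+z\mathbf e)$.

If $\sigma$ is a polynomial of degree $d$, then $\varphi$ has degree at most $d^s$. Apply Lemma A.6 with $w=a$ and $p=d^s$.

Now let $\sigma=\tanh$ and $w=a(2R)^{-s}$. For real $t$ and $|y|\le1/4$,
$$|\operatorname{Im}\tanh(t+iy)|=\frac{|\sin2y|}{\cosh2t+\cos2y}\le|\tan y|\le2|y|.$$
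By induction, all units extend holomorphically to the strip $|\operatorname{Im}z|<w$, with
$$|\operatorname{Im}\ell_j|\le R(2R)^{j-1}w\le1/4,\qquad|\operatorname{Im}v_j|\le(2R)^jw.$$

Parametrize the strip by $z=t_1+iw\theta$, where $\theta=\tanh t_2$ and $(t_1,t_2)\in\mathbb R^2$. For each nonlinear unit put
$$\alpha_j=\tanh(\operatorname{Re}\ell_j),\qquad\beta_j=\tan(\operatorname{Im}\ell_j),\qquad\gamma_j=(1+\alpha_j^2\beta_j^2)^{-1}.$$
The addition formula gives $v_j=(\alpha_j+i\beta_j)(1-i\alpha_j\beta_j)\gamma_j$. Hence the real and imaginary parts of every unit, and of $\varphi$, are polynomials of degree at most $4$ in $t_1$, $\theta$ and these functions. Their differentials satisfy
$$d\theta=(1-\theta^2)\,dt_2,\qquad dv_j=(1-v_j^2)\,d\ell_j,$$
$$d\alpha_j=(1-\alpha_j^2)\operatorname{Re}d\ell_j,\qquad d\beta_j=(1+\beta_j^2)\operatorname{Im}d\ell_j,\qquad d\gamma_j=-\gamma_j^2\,d(\alpha_j^2\beta_j^2),$$
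with $dv_j=d\ell_j$ for linear units.

Inductively, the coefficients of $d\ell_j$ are polynomials of degree at most $2+8(j-1)$ in $t_1$, $\theta$ and the functions belonging to earlier units. So $\theta$, followed by the triples $(\alpha_j,\beta_j,\gamma_j)$, is a Pfaffian chain of length at most $3s+1$ and degree at most $8s+2$.

The critical values of $\varphi$ form a countable set. For every other $\zeta$, all solutions of $\operatorname{Re}(\varphi-\zeta)=\operatorname{Im}(\varphi-\zeta)=0$ are nondegenerate. By (8), there are at most $p=2^{C_0s^2}$ of them, with $C_0$ absolute. Since $x_0+[0,w]\mathbf e\subset M_{\rm train}$, Lemma A.6 gives
$$|u(x)|\le\exp\!\Big(32\pi\,2^{C_0s^2}(2R)^s\,\frac{\operatorname{diam}M}{a}\Big)\sup_{M_{\rm train}}|u|.$$
This is the claimed bound. ∎
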